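# A Short Proof of Adaptive Posterior Contraction in Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint latent space models explain a network and its node attributes through one set of latent positions, whose dimension is usually unknown. Lv, Tang and Zhang (2025) proposed a cumulative ordered spike-and-slab (COSS) prior for these positions. Their main results state that the posterior dimension is at most a constant multiple of the true one, and that the posterior contracts in Hellinger distance at a near-optimal adaptive rate. We give a short, self-contained proof of both results. The usual covering numbers and local tests are replaced by one explicit statistic, which is controlled by counting monomials and applying the Cauchy–Schwarz inequality. No general contraction or testing theorem is used. The proof also needs fewer conditions, and it avoids a tail estimate in the original argument that fails for the inverse-gamma slab.

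## 1 Introduction

Latent space models describe the ties of a network through unobserved positions of its nodes (Hoff et al., 2002). When the nodes also carry attributes, a joint latent space model lets the same positions drive both kinds of data (Zhang et al., 2022). A Bayesian analysis can learn the number of latent coordinates by starting with too many and shrinking the later ones away (Ročková and George, 2016; Legramanti et al., 2020; Loyal and Chen, 2025).

Lv et al. (2025) developed this idea for joint models through the COSS prior. They stated a posterior bound on the dimension and, building on it, an adaptive Hellinger contraction rate. Theirs is the only earlier proof of these results that we know. Like the closely related work of Loyal and Chen (2025), it starts from a tail bound for the prior dimension. It then follows the scheme of Ghosal and van der Vaart (2007) and Jeong and Ghosal (2021): estimate the prior mass of a Kullback–Leibler neighborhood, construct a sieve, bound its entropy for each set of active columns, and combine local Hellinger tests over a covering.

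The heavy tail of the slab is the main obstacle in this scheme. A Euclidean covering is small enough when the sieve has polynomial radius, but the slab then leaves too much mass outside it (Remark 1). Two remedies are known in other models. Fractional posteriors need no covering (Bhattacharya et al., 2019; Agapiou and Castillo, 2024; Nguyen et al., 2026), but they change the object under study. Vapnik–Chervonenkis bounds give coverings of unbounded parameter sets (Kong and Kim, 2025; Lee et al., 2025), but for polynomial models such bounds draw on real algebraic geometry (Warren, 1968).

In this work, we keep the ordinary posterior and use linear algebra in place of a covering. To each alternative we attach a product statistic that tends to be large under that alternative. Up to a scalar factor, this product is a polynomial in the model parameters. All the products therefore lie in a linear space of controlled dimension, and the sum of squares of an orthonormal basis of that space detects every alternative at once.

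The ingredients have earlier sources. The products have the form used in testing by betting (Waudby-Smith and Ramdas, 2024). Their rational weights use geometrically spaced scales, as in Newman (1964). Counting monomials in a product of polynomials is the device by which Rónyai et al. (2001) bounded the number of zero-patterns. The sum of squares is the classical reciprocal Christoffel function. The passage from prior to posterior is that of Schwartz (1965) and Ghosal et al. (2000), and its use for the dimension follows Castillo and van der Vaart (2012), Loyal and Chen (2025) and Lv et al. (2025). We prove each ingredient in the form needed.

Our contributions are three-fold. (1) One elementary lemma replaces the entropy calculation and the general theory of tests. (2) One beta moment gives the tail of the prior dimension, and a pointwise likelihood bound replaces the Kullback–Leibler expansions. (3) Both theorems are obtained at their stated rates, with fewer restrictions on the true dimension, the slab and the attribute family.

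Sections 2 and 3 describe the model and the prior. Section 4 states the theorems, and Section 5 concludes. Appendix A contains the regularity conditions and the complete proofs.

## 2 The Joint Latent Space Model

The data are a symmetric adjacency matrix $\mathbf A$ on $n$ nodes and an attribute matrix $\mathbf Y\in\mathbb R^{n\times q}$. The latent positions $\boldsymbol z_i$ are the rows of $\mathbf Z\in\mathbb R^{n\times k}$. Given the parameters, all the observations below are independent.

**Network Model.** For $i<i'$, the edge $A_{ii'}$ is Bernoulli with log-odds
$$
\Theta^A_{ii'}=\alpha_i+\alpha_{i'}+\boldsymbol z_i^\top\boldsymbol z_{i'}. \tag{1}
$$

**Node Attribute Model.** Let $\boldsymbol\beta_j$ be the rows of the loading matrix $\mathbf B\in\mathbb R^{q\times k}$. The attribute $Y_{ij}$ has density
$$
\exp\left\{\frac{y\,\Theta^Y_{ij}-b(\Theta^Y_{ij})}{\phi_j}+c(y,\phi_j)\right\},
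\qquad \Theta^Y_{ij}=\gamma_j+\boldsymbol\beta_j^\top\boldsymbol z_i. \tag{2}
$$

We treat the two sources together. List the $N=\binom n2+nq$ observations as $X_1,\dots,X_N$, with natural parameters $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_N)$. Each $X_s$ has a density $p_{s,\Theta_s}$ of the form (2), with cumulant function $b_s$ and dispersion $\phi_s$. For an edge, $b_s(t)=\log(1+e^t)$ and $\phi_s=1$.

## 3 The Cumulative Shrinkage Prior

The entries of $\boldsymbol\alpha$, $\boldsymbol\gamma$ and $\mathbf B$ have independent centered normal priors with variances $\sigma_\alpha^2$, $\sigma_\gamma^2$ and $\sigma_B^2$. Independently of these, the COSS prior draws independent variables
$$
v_1\sim\mathrm{Beta}(\kappa,1),\qquad v_2,\dots,v_{k-1}\sim\mathrm{Beta}(a,1),\qquad v_k=1,
$$
and sets $1-\pi_h=\prod_{l\le h}(1-v_l)$. The columns of $\mathbf Z$ are then generated, with conditional independence at each level, by
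$$
\theta_h\mid\boldsymbol v\sim(1-\pi_h)\,\mathrm{IG}(a_\theta,b_\theta)+\pi_h\,\delta_0,
\qquad z_{ih}\mid\boldsymbol\theta\sim\mathcal N(0,\theta_h). \tag{3}
$$
The active dimension is $K^*=\#\{h:\theta_h\ne0\}$. We write $\Pi$ for the joint prior.

Two conventions are taken from the theoretical analysis of Lv et al. (2025). The spike is at zero, whereas their sampler uses a small positive value. The dispersions are fixed, as in their definitions of the posterior and the Hellinger metric.

## 4 Theoretical Guarantees

Let the data be generated by $(\boldsymbol\alpha_0,\boldsymbol\gamma_0,\mathbf Z_0,\mathbf B_0)$ with $k_0$ latent columns. Write $\boldsymbol\Theta_0$ for the true natural parameters, and $\mathbb P_0$ and $\mathbb E_0$ for the true law and expectation. The regularity conditions are listed in Section A.1. In brief, $k$ is a power of $n$, $q$ is at most of order $n$, and the true parameters are bounded.

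Lv et al. (2025) additionally assume that $k_0=o(\log k)$, that $a_\theta>2$, and that $b''$ grows at most polynomially. We need none of these, so Poisson attributes, for example, are covered.

### 4.1 Control of the Latent Dimension

The first result is Theorem 1 of Lv et al. (2025).

**Theorem 1 (Posterior Bound on the Dimension).** *Under Condition 1 and Assumptions 1–3, there is a constant $C_1>1$ for which*
$$
\lim_{n\to\infty}\mathbb E_0\,\Pi(K^*>C_1k_0\mid\mathbf A,\mathbf Y)=0.
$$

### 4.2 Posterior Contraction Rate

With $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, define
$$
H_n^2(\boldsymbol\Theta,\boldsymbol\Theta_0)=\frac1N\sum_{s=1}^N h^2(p_{s,\Theta_s},p_{s,\Theta_{0s}}).
$$
The main result is Theorem 2 of Lv et al. (2025).

**Theorem 2 (Adaptive Hellinger Contraction).** *Let $\epsilon_n=\sqrt{k_0\log k/n}$. Under Condition 1 and Assumptions 1–3, there is a constant $C_2>0$ for which*
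$$
\lim_{n\to\infty}\mathbb E_0\,\Pi\{H_n(\boldsymbol\Theta,\boldsymbol\Theta_0)>C_2\epsilon_n\mid\mathbf A,\mathbf Y\}=0.
$$

**Remark 1.** The sieve construction of Lv et al. (2025) uses an exponentially small bound for the slab probability that the active columns have Frobenius norm above a polynomial radius $L_n$. A single active entry has a scaled Student distribution with $2a_\theta$ degrees of freedom. That probability is therefore at least a constant times $L_n^{-2a_\theta}$, and the step does not hold as written. Our proof discards only natural parameters at distance more than $2^{n^3}$ from the truth. At that radius Markov's inequality suffices.

## 5 Conclusion

The guarantees for the COSS prior follow from three direct prior estimates and one test statistic. The statistic uses the latent structure only through the fact that, with $r$ active columns, the natural parameters are quadratic polynomials in $O(nr)$ variables. Its cost in the exponent grows with the iterated logarithm of the admissible radius, whereas the cost of a Euclidean covering grows with the logarithm. This is why the heavy-tailed slab requires no special treatment.

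## Appendix A. Theoretical Details and Proofs

### A.1 Notation and Regularity Conditions

The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $n$, $k_0$, $s$ or $\boldsymbol\Theta$. Numbered constants stay fixed, and $n$ is always sufficiently large. We write $\mathbb P_\Theta$ and $\mathbb E_\Theta$ for the law of the data and the expectation under $\boldsymbol\Theta$. Set
$$
\tau_n=nk_0\log n,\qquad \Delta_s=\Theta_s-\Theta_{0s},\qquad \rho(t)=\min(|t|,1),\qquad \ell(\boldsymbol\Theta)=\sum_{s=1}^N\rho(\Delta_s)^2.
$$

**Condition 1 (Hyperparameters).** The numbers $a,a_\theta,b_\theta,\sigma_\alpha,\sigma_\gamma,\sigma_B$ are fixed and positive, and $\kappa=k^{1+\delta_n}$ with $\delta_n\asymp n$.

**Assumption 1 (Growth).** We have $k=\lceil n^\lambda\rceil$ for a fixed $\lambda\in(0,1]$, $q\le Cn$, and $1\le k_0<k$.

**Assumption 2 (Bounded Truth).** The entries of $\boldsymbol\alpha_0,\boldsymbol\gamma_0,\mathbf Z_0,\mathbf B_0$ and $\boldsymbol\Theta_0$ are bounded in absolute value by a constant.

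**Assumption 3 (Attribute Family).** The family (2) is nondegenerate and is defined for every real natural parameter. The dispersions $\phi_j$ lie in a fixed compact subset of $(0,\infty)$.

Assumption 3 includes the single fixed dispersion used in the proofs of Lv et al. (2025). Since $b_s/\phi_s$ is a finite log-Laplace transform, $b_s$ is smooth and $b_s''>0$. The $m$th cumulant of $X_s$ at natural parameter $t$ is $\phi_s^{m-1}b_s^{(m)}(t)$.

Fix a compact interval $I$ containing all the points $\Theta_{0s}\pm1$. Then, uniformly in $s$ and $t\in I$,
$$
|b_s'(t)|+b_s''(t)\le C,\qquad \operatorname{Var}_t(X_s)\ge c,\qquad \mathbb E_tX_s^4\le C. \tag{4}
$$
We also use $N\asymp n^2$ and $\lambda\log n\le\log k\le\log n$.

### A.2 Technical Lemmas

**Outline of proofs.** Lemma 1 collects the prior estimates, and Lemma 2 transfers them to the posterior. Together they give Theorem 1. Lemma 3 concerns a single observation. Lemma 4 is the main step and constructs the statistic used for Theorem 2.

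**Lemma 1 (Prior Estimates).**

(a) $\Pi(K^*\ge m)\le k^{-m\delta_n}$ *for every integer* $m\ge1$.

(b) $\Pi(\max_s|\Delta_s|>2^{n^3})\le e^{-cn^3}$.

(c) $\Pi(\max_s|\Delta_s|\le n^{-2})\ge e^{-C\tau_n}$.

*Proof.* (a) Given $\boldsymbol v$, the columns are active independently, each with probability at most $1-v_1$. A union bound gives
$$
\Pi(K^*\ge m)\le\binom km\mathbb E(1-v_1)^m=\binom km\frac{m!}{(\kappa+1)\cdots(\kappa+m)}\le\Big(\frac k\kappa\Big)^m.
$$

(b) Let $\nu=\min(1,a_\theta)/2$. Since $\nu<a_\theta$, we have $\mathbb E|z_{ih}|^{2\nu}\le C\,\mathbb E\theta_h^\nu\le C$. By Cauchy–Schwarz, each of the at most $k+3$ summands of $\Delta_s$ has a bounded absolute moment of order $\nu$. Subadditivity of $|\cdot|^\nu$ gives $\mathbb E|\Delta_s|^\nu\le Ck$. By Markov's inequality, the probability in (b) is at most $CNk\,2^{-\nu n^3}$.

(c) The event that $1/2\le v_1\le1-1/\kappa$ and $v_l\le1/2$ for $2\le l\le k_0$ has probability
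$$
\{(1-1/\kappa)^\kappa-2^{-\kappa}\}\,2^{-a(k_0-1)}\ge e^{-Ck_0}.
$$
On this event, $1-\pi_h\ge\kappa^{-1}2^{-k_0}$ for $h\le k_0$, and $\pi_h\ge1/2$ for every $h$.

Next require $\theta_h\in[1,2]$ for $h\le k_0$ and $\theta_h=0$ for $h>k_0$. This has conditional probability at least $(c\kappa^{-1}2^{-k_0})^{k_0}2^{-k}$.

Given such variances, $\boldsymbol\Theta$ depends on $(n+q)(k_0+1)$ independent normal coordinates. By Assumption 2, each lies within $n^{-4}$ of its true value with probability at least $cn^{-4}$. When all of them do, $\max_s|\Delta_s|\le Ck_0n^{-4}\le n^{-2}$. Multiplying these bounds and using $\log\kappa\le Cn\log n$ and $k_0<k\le n$ proves (c). ∎

**Lemma 2 (From Prior to Posterior).** *There is a constant $C_0$ such that, for any parameter events $\mathcal B_n$ and any data events $\mathcal T_n$ with $\mathbb P_0(\mathcal T_n)\to1$,*
$$
\mathbb E_0\,\Pi(\mathcal B_n\mid\mathbf A,\mathbf Y)\le o(1)+e^{C_0\tau_n}\int_{\mathcal B_n}\mathbb P_\Theta(\mathcal T_n)\,d\Pi.
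$$
*In particular, the left side is at most $o(1)+e^{C_0\tau_n}\Pi(\mathcal B_n)$.*

*Proof.* Let $R_\Theta=d\mathbb P_\Theta/d\mathbb P_0$ and $D_n=\int R_\Theta\,d\Pi$. If $\max_s|\Delta_s|\le n^{-2}$, then (4) gives
$$
\log R_\Theta=\sum_s\frac{X_s\Delta_s-b_s(\Theta_s)+b_s(\Theta_{0s})}{\phi_s}\ge-V,
\qquad V=\frac C{n^2}\sum_s(1+|X_s|).
$$
The variable $V$ does not depend on $\boldsymbol\Theta$, and $\mathbb E_0V\le C$. Hence $\mathbb P_0(V\le n)\to1$. On $\{V\le n\}$, Lemma 1(c) gives $D_n\ge e^{-n-C\tau_n}\ge e^{-C_0\tau_n}$. Therefore
$$
\Pi(\mathcal B_n\mid\mathbf A,\mathbf Y)\le\mathbf 1\{V>n\}+\mathbf 1_{\mathcal T_n^c}+e^{C_0\tau_n}\int_{\mathcal B_n}\mathbf 1_{\mathcal T_n}R_\Theta\,d\Pi.
$$
Take expectations and apply Fubini's theorem. ∎

**Lemma 3 (A Single Observation).** *For each $s$ there is a function $W_s$ of $X_s$, with $|W_s|\le1$ and $\mathbb E_0W_s=0$, such that for a constant $c_1>0$ and every $\boldsymbol\Theta$,*
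$$
\operatorname{sgn}(\Delta_s)\,\mathbb E_\Theta W_s\ge c_1\rho(\Delta_s). \tag{5}
$$
*Moreover, $H_n^2(\boldsymbol\Theta,\boldsymbol\Theta_0)\le C\ell(\boldsymbol\Theta)/n^2$.*

*Proof.* Let $g(x)=\max\{-M,\min(x,M)\}$. Differentiation under the integral gives
$$
\frac d{dt}\mathbb E_t\,g(X_s)=\phi_s^{-1}\operatorname{Cov}_t\{g(X_s),X_s\}.
$$
This is nonnegative for every $t$, because $g$ is nondecreasing.

Since $|x-g(x)|\le x^2/M$, Cauchy–Schwarz and (4) show that for $t\in I$ the covariance differs from $\operatorname{Var}_t(X_s)$ by at most $C/M$. For a sufficiently large constant $M$, the derivative is thus at least $c$ on $I$. Integrating from $\Theta_{0s}$ to $\Theta_s$ proves (5) with
$$
W_s=\frac{g(X_s)-\mathbb E_0\,g(X_s)}{2M}.
$$

For the last claim, $h^2$ is always at most $2$. It is also at most the Kullback–Leibler divergence
$$
\{b_s(\Theta_s)-b_s(\Theta_{0s})-b_s'(\Theta_{0s})\Delta_s\}/\phi_s,
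$$
which by (4) is at most $C\Delta_s^2$ when $|\Delta_s|\le1$. So each term in $H_n^2$ is at most $C\rho(\Delta_s)^2/N$. ∎

For an integer $r\ge1$, let $\mathcal M_r$ be the set of $\boldsymbol\Theta$ that have a representation (1)–(2) with $r$ latent columns and satisfy $\max_s|\Delta_s|\le2^{n^3}$.

**Lemma 4 (One Statistic for All Alternatives).** *There are constants $C_3,c_2>0$ with the following property. For each $r\ge1$ there is an almost surely positive statistic $G$ with $\mathbb E_0G^2=1$ and*
$$
\mathbb E_\Theta\,G^{-1}\le\exp\{C_3\,nr\log n-c_2\,\ell(\boldsymbol\Theta)\}\qquad\text{for all }\boldsymbol\Theta\in\mathcal M_r.
$$

*Proof.* *Step 1: a rational weight.* Put $L=n^3$ and define the odd function
$$
\psi(t)=\sum_{m=0}^L\frac{2^mt}{4^m+t^2}.
$$
It has the sign of $t$, and
$$
\tfrac14\rho(t)\le|\psi(t)|\le4\rho(t)\qquad\text{for }|t|\le2^L. \tag{6}
$$
To see this, let $t>0$ and $y_m=2^{-m}t$. The $m$th term is $(y_m+y_m^{-1})^{-1}$, which lies between $\frac12\min(y_m,y_m^{-1})$ and $\min(y_m,y_m^{-1})$. Summing geometric series gives $\psi(t)\le\min(2t,4)$. For the lower bound, keep only the term $m=0$ if $t\le1$, and only the term $m=\lfloor\log_2t\rfloor$ otherwise.

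*Step 2: a product for each alternative.* Let $\eta=\min(1/8,\,c_1/384)$. For $\boldsymbol\Theta\in\mathcal M_r$, set
$$
u_s=\eta\,\psi(\Delta_s),\qquad F_\Theta=\prod_{s=1}^N(1+u_sW_s).
$$
By (6), $|u_s|\le1/2$, so $F_\Theta>0$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb P_0)$. We use independence, $\mathbb E_0W_s=0$, and the inequality $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. These give
$$
\|F_\Theta\|^2\le\prod_s(1+u_s^2),\qquad
\mathbb E_\Theta F_\Theta^{-1}\le\prod_s\big(1-u_s\mathbb E_\Theta W_s+2u_s^2\big).
$$
By (5) and (6), $u_s\mathbb E_\Theta W_s\ge\frac14c_1\eta\,\rho(\Delta_s)^2$ and $u_s^2\le16\eta^2\rho(\Delta_s)^2$. Hence, with $c_2=c_1\eta/8$,
$$
\|F_\Theta\|\;\mathbb E_\Theta F_\Theta^{-1}\le\exp\Big\{\sum_s\big(3u_s^2-u_s\mathbb E_\Theta W_s\big)\Big\}\le e^{-c_2\ell(\boldsymbol\Theta)}. \tag{7}
$$

*Step 3: counting monomials.* Let $\xi$ collect the $d=(n+q)(r+1)$ entries of $(\boldsymbol\alpha,\boldsymbol\gamma,\mathbf Z,\mathbf B)$ in the model with $r$ columns. Each $\Delta_s$ is a polynomial in $\xi$ of degree at most two.

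Let $Q(t)=\prod_{m=0}^L(4^m+t^2)$. Both $Q$ and $Q\psi$ are polynomials of degree at most $2(L+1)$. Thus
$$
F_\Theta\prod_sQ(\Delta_s)=\prod_s\big\{Q(\Delta_s)+\eta\,(Q\psi)(\Delta_s)\,W_s\big\}
$$
is a polynomial in $\xi$ of degree at most $4(L+1)N$. Its coefficients are bounded functions of the data alone.

For each $\xi$, the factor $\prod_sQ(\Delta_s)$ is a positive number that does not depend on the data. Every $F_\Theta$ therefore lies in the linear span of these coefficients. There is one coefficient for each monomial, so the dimension $J$ of this span in $L^2(\mathbb P_0)$ satisfies
$$
1\le J\le\{4(L+1)N+1\}^d\le e^{C_3nr\log n}. \tag{8}
$$

*Step 4: Cauchy–Schwarz.* Choose an orthonormal basis $f_1,\dots,f_J$ of the span, and put
$$
G=\Big(\frac1J\sum_{j=1}^Jf_j^2\Big)^{1/2}.
$$
Then $\mathbb E_0G^2=1$. For each $\boldsymbol\Theta\in\mathcal M_r$, expanding $F_\Theta$ in this basis gives
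$$
0<F_\Theta\le\sqrt J\,\|F_\Theta\|\,G
$$
almost surely under $\mathbb P_0$. The same holds under $\mathbb P_\Theta$, which has the same null sets. Consequently $\mathbb E_\Theta G^{-1}\le\sqrt J\,\|F_\Theta\|\,\mathbb E_\Theta F_\Theta^{-1}$, and (7) and (8) finish the proof. ∎

### A.3 Proof of Theorem 1 (Posterior Bound on the Dimension)

We have $k_0\delta_n\log k\ge c\tau_n$. For an integer $C_1\ge2$, Lemmas 1(a) and 2 give
$$
\mathbb E_0\,\Pi(K^*>C_1k_0\mid\mathbf A,\mathbf Y)\le o(1)+e^{(C_0-cC_1)\tau_n}.
$$
This tends to zero once $C_1>C_0/c$. ∎

### A.4 Proof of Theorem 2 (Adaptive Hellinger Contraction)

Take $r=C_1k_0$. If $K^*\le r$, deleting or appending zero columns of $\mathbf Z$, along with the matching columns of $\mathbf B$, represents $\boldsymbol\Theta$ with exactly $r$ columns. Since $\tau_n=o(n^3)$, Theorem 1 and Lemmas 1(b) and 2 give
$$
\mathbb E_0\,\Pi(\boldsymbol\Theta\notin\mathcal M_r\mid\mathbf A,\mathbf Y)\to0. \tag{9}
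$$

Let $G$ be the statistic of Lemma 4, and set
$$
\mathcal T_n=\{G\le n\},\qquad\mathcal B_n=\{\boldsymbol\Theta\in\mathcal M_r:\ell(\boldsymbol\Theta)>C_4\tau_n\},
$$
where $C_4=(C_0+C_1C_3+1)/c_2$. Markov's inequality gives $\mathbb P_0(\mathcal T_n^c)\le n^{-2}$ and $\mathbb P_\Theta(\mathcal T_n)\le n\,\mathbb E_\Theta G^{-1}$. By Lemmas 2 and 4,
$$
\mathbb E_0\,\Pi(\mathcal B_n\mid\mathbf A,\mathbf Y)\le o(1)+n\,e^{(C_0+C_1C_3-c_2C_4)\tau_n}=o(1)+n\,e^{-\tau_n}\to0. \tag{10}
$$

Outside the events in (9) and (10), we have $\ell(\boldsymbol\Theta)\le C_4\tau_n$. Lemma 3 then gives
$$
H_n^2(\boldsymbol\Theta,\boldsymbol\Theta_0)\le CC_4\,\frac{k_0\log n}{n}\le\frac{CC_4}{\lambda}\,\epsilon_n^2.
$$
The theorem follows with $C_2=(CC_4/\lambda)^{1/2}$. ∎
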